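# The exact worst-case number of sensors for non-uniform cantilevered Mead–Marcus-type sandwich beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform three-layer Mead–Marcus cantilever is known to be exactly observable from its tip velocity. It is shown here that this single-sensor design is not robust, and the exact number of scalar sensors needed in the worst case is determined for undamped beams with $m$ cores and smooth coefficients. If only the mass density varies along the beam, this number is $r+1$, where $r\le m$ is a Kalman rank of the material constants. The worst case already occurs for densities arbitrarily close to a constant in $C^\alpha$, for every $\alpha<1$, whereas one sensor suffices under small $C^1$ perturbations. If the stiffnesses also vary, the number is $2$ for $m=1$ and $m+2$ for $m\ge2$. In the latter case even the fundamental frequency can have multiplicity $m+2$. The optimal numbers are attained by explicit tip sensors in arbitrarily short time. The same sensors observe an order-reduced Finite-Difference model uniformly on all sufficiently fine uniform meshes.

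## 1. Introduction

A sandwich beam consists of $m+1$ stiff layers bonded by $m$ compliant cores. In the Mead–Marcus theory [15, 7], all layers share one transverse displacement $z$, the cores deform in shear, and longitudinal and rotational inertia are neglected. Manufactured beams are never exactly uniform, and many are graded on purpose. It is therefore natural to ask how many sensors are needed when the material properties depend on the position.

Let the length be normalized to one, and let $\phi(x,t)\in\mathbb R^m$ collect the shears of the cores. The equations of motion of the cantilever are

$$
\begin{cases}
\rho\ddot z+(az'')''-(b\cdot G\phi)'=0,\\
-\big(K(\phi-bz')'\big)'+G\phi=0, & (x,t)\in(0,1)\times\mathbb R^+,\\
z=z'=0,\quad \phi=0, & x=0,\\
z''=(az'')'-b\cdot G\phi=0,\quad \phi'=0, & x=1.
\end{cases}\tag{1.1}
$$

Throughout, $\rho$ and $a$ are smooth positive functions on $[0,1]$, $K$ and $G$ are smooth symmetric positive definite $m\times m$ matrix functions, and $b\in\mathbb R^m$ is constant. The beam is called *layered* if all $b_i>0$ and

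$$
G=\operatorname{diag}(g_1,\dots,g_m),\qquad K\xi\cdot\xi=\min\Big\{\sum_{i=0}^m k_iw_i^2:\ w_i-w_{i-1}=\xi_i,\ 1\le i\le m\Big\}.\tag{1.2}
$$

Here $k_i(x)>0$ are the axial stiffnesses of the stiff layers, $g_i(x)>0$ are the shear stiffnesses of the cores, and $b_i$ are the distances between consecutive centerlines.

For $\rho=a=1$ and constant $K,G$, system (1.1) is the model considered by Özer and Aydin [17],

$$
\ddot z+z''''-\mathbf B^T\phi'=0,\qquad -\mathbf C\phi''+\mathbf P\phi=-\mathbf Bz''',
$$

with $G=\mathbf C$, $b=\mathbf C^{-1}\mathbf B$ and $K=\mathbf C\mathbf P^{-1}\mathbf C$. Whenever $K$ and $G$ are constant, define

$$
\mathcal R=\operatorname{span}\{(K^{-1}G)^jb:\ j\ge0\},\qquad r=\dim\mathcal R .
$$

One has $r=m$ for generic constants, and $r=1$ for every three-layer beam with $b\neq0$.

Controllability and stabilization of uniform Mead–Marcus beams by one boundary input are studied in [8, 16]. In [17], the uniform three-layer cantilever is shown to be exactly observable from $\dot z(1,t)$ in sufficiently large time. Since standard Finite Differences lose uniform observability for beams [13], that paper also adapts the order-reduced scheme of Liu and Guo [14], under a smallness condition on the coupling.

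For a single Euler–Bernoulli cantilever, non-uniformity is harmless. By the Gantmacher–Krein theory [4], its frequencies are always simple and its tip is never a node; see [6] for stabilization with variable coefficients. Models with additional inertia behave differently. Timoshenko beams can have double frequencies [5]. The uniform multilayer Rao–Nakra beam is controlled in [18] with one input for each of its $m+2$ evolution equations, and two connected rods are not exactly controllable by one force [1]. In contrast, (1.1) contains only one evolution equation, and the shear enters it as a lower-order term. This suggests that one sensor should always suffice.

The major contribution of this work is to show that it does not, and to find the correct number. In the following table, the listed sensors at $x=1$ observe every beam of the class exactly, in every time $T>0$. Moreover, each class contains a beam that cannot be observed by fewer scalar sensors, whatever their type and location.

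| Class of beams | Number | Sensors at the tip |
|---|---|---|
| $a,K,G$ constant, $x^2\rho(x)$ nondecreasing | $1$ | $\dot z$ |
| $a,K,G$ constant, $\rho$ arbitrary or in any $C^\alpha$-neighborhood of $1$, $\alpha<1$ | $r+1$ | $\dot z$ and $r$ coordinates of $\phi$ |
| $m=1$, variable $\rho,a,K,G$ | $2$ | $\dot z,\ z'$ |
| $m\ge2$, variable $\rho,a,K,G$, layered or not | $m+2$ | $\dot z,\ z',\ \phi$ |

The upper bounds are proved in Section 2, and the lower bounds in Sections 3 and 4. Section 5 transfers the designs to an order-reduced model.

Several known ideas are used. The sign argument in Section 2 and the factorization in Section 3 adapt those of Leighton and Nehari [12]. Localizing a mode by an oscillating density is the device used by Castro and Zuazua [2] for strings. Lemma 3.2 uses the saturation technique of Jurdjevic and Kupka [10]. Transferring a multiplicity from a finite-dimensional model by transversality follows Arnold and Colin de Verdière [3].

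## 2. Well-posedness and Exact Observability Results

The $L^2$ norm is denoted by $\|\cdot\|$, and a quadratic form and its bilinear form carry the same name. On $\mathrm V=\{z\in H^2(0,1):z(0)=z'(0)=0\}$ define

$$
M(z)=\int_0^1\rho z^2,\qquad W(z)=\int_0^1a|z''|^2+S(z),\qquad
S(z)=\min_v\int_0^1Kv'\cdot v'+G(v+bz')\cdot(v+bz'),
$$

where $v\in H^1(0,1;\mathbb R^m)$ and $v(0)=0$. The minimizer gives the shear $\phi=v+bz'$ of $z$, and

$$
0\le S(z)\le C\|z'\|^2,\qquad S(z,\zeta)=\int_0^1(b\cdot G\phi)\,\zeta'.\tag{2.1}
$$

System (1.1) reads $M(\ddot z,\zeta)+W(z,\zeta)=0$ for all $\zeta\in\mathrm V$. Since $W$ is coercive, it generates a unitary group on $\mathrm V\times L^2$, with energy $E=\frac12(M(\dot z)+W(z))$. A *mode* of frequency $\omega>0$ is a nonzero $z\in\mathrm V$ with $W(z,\cdot)=\omega^2M(z,\cdot)$. There is an $M$-orthonormal basis of modes $z_k$, with frequencies $\omega_1\le\omega_2\le\dots\to\infty$.

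A *scalar sensor* is any linear functional of the state $(z,\dot z)$ that is defined on finite combinations of modes.

**Lemma 2.1.** *If a frequency has multiplicity $d$, then any $d-1$ scalar sensors vanish identically on some nonzero solution.*

*Proof.* On $z=e^{i\omega t}Z$, with $Z$ in the complexified eigenspace, each sensor imposes one linear condition on $Z$. Choose $Z\neq0$ satisfying these conditions and take the real part of $z$. ∎

The next lemma shows that, for a fixed beam, only finitely many frequencies can cause difficulty.

**Lemma 2.2.** *There is $c>0$ such that, for every $g>0$, there is $\omega_*$ with*

$$
|z_k(1)|\ge c,\qquad \omega_{k+1}-\omega_k\ge g\qquad\text{whenever }\omega_k\ge\omega_*.\tag{2.2}
$$

*Proof.* Suppose that $W(z,\cdot)-\omega^2M(z,\cdot)=M(f,\cdot)$ with $f\in L^2$. Then $z\in H^4$ and $z''(1)=0$. Use the multiplier $\zeta=\psi z'\in\mathrm V$, where $\psi=e^{\gamma x}-1$ and $\gamma$ is so large that

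$$
|\rho'|\psi\le\tfrac12\rho\psi',\qquad |a'|\psi\le\tfrac12a\psi'.\tag{2.3}
$$

Integration by parts gives

$$
-M(z,\zeta)=\tfrac12\int(\rho\psi)'z^2-\tfrac12(\rho\psi z^2)(1),\qquad
\int az''\zeta''=\tfrac12\int(3a\psi'-a'\psi)|z''|^2+\int a\psi''z'z''.
$$

Also $|S(z,\zeta)|\le C\|z'\|\|z''\|$ by (2.1). Hence $D^2:=\omega^2\|z\|^2+\|z''\|^2$ satisfies

$$
D^2\le C\omega^2z(1)^2+C\|z'\|\,(D+\|f\|).
$$

By interpolation, $\|z'\|\le C\omega^{-1/2}D$. Therefore, for every $\varepsilon>0$ and all sufficiently large $\omega$,

$$
\omega^2M(z)\le C\omega^2z(1)^2+\varepsilon M(f),\tag{2.4}
$$

with $C$ independent of $\varepsilon$.

The choice $z=z_k$, $f=0$ gives the first inequality in (2.2). Next, suppose that $\omega_{k+1}-\omega_k<g\le\omega_k$. Take $\omega=\omega_k$ and $z\in\operatorname{span}(z_k,z_{k+1})$ with $M(z)=1$ and $z(1)=0$. Then $M(f)\le9g^2\omega^2$, which contradicts (2.4) if $9g^2\varepsilon<1$. ∎

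Consider outputs $Y(t)=(\dot z(1,t),\,\mathcal Cz(t))$, where $\mathcal Cz$ is a finite, possibly empty, list of linear combinations of $z'(1)$ and the components of $\phi(1)$.

**Theorem 2.3.** *Assume that*

$$
\text{no mode satisfies } z(1)=0 \text{ and } \mathcal Cz=0.\tag{2.5}
$$

*Then for every $T>0$ there is $c_T>0$ such that*

$$
\int_0^T|Y(t)|^2dt\ge c_TE(0)\tag{2.6}
$$

*for all solutions with data in the domain of the generator. Condition (2.5) holds in each of the following cases.*

*(a) $\mathcal Cz=(z'(1),\phi(1))$.*

*(b) $m=1$ and $\mathcal Cz=z'(1)$.*

*(c) $K,G$ are constant, so that $\phi$ takes values in $\mathcal R$, and $\mathcal Cz$ consists of the $r$ coordinates of $\phi(1)$ in a basis of $\mathcal R$.*

*(d) $a,K,G$ are constant, $2\rho+x\rho'\ge0$, and $\mathcal C$ is empty.*

*Proof.* Haraux's theorem [9, 11] states that, if $(\nu_k)_{k\in\mathbb Z}$ is strictly increasing and $\nu_{k+1}-\nu_k\to\infty$ as $|k|\to\infty$, then $\int_0^T|\sum c_ke^{i\nu_kt}|^2dt\ge c_T\sum|c_k|^2$ for every $T>0$. Write $z=\operatorname{Re}\sum e^{i\omega t}Z_\omega$ as a sum over the distinct frequencies. By Lemma 2.2,

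$$
\int_0^T|Y|^2dt\ge c\sum_\omega\big(\omega^2|Z_\omega(1)|^2+|\mathcal CZ_\omega|^2\big).
$$

Each term is at least $c\,\omega^2\|Z_\omega\|^2$. This follows from (2.2) for large $\omega$, and from (2.5) for the finitely many others. This proves (2.6).

Now let $z$ be a mode, and put $\lambda=\omega^2$, $\theta=z'$, $p=az''$, $R=p'-b\cdot G\phi$ and $q=K(\phi-b\theta)'$. Then

$$
z'=\theta,\quad\theta'=\frac pa,\quad p'=R+b\cdot G\phi,\quad R'=\lambda\rho z,\quad\phi'=\frac pa\,b+K^{-1}q,\quad q'=G\phi,\tag{2.7}
$$

and $p,R,q$ vanish at $x=1$. Case (a) follows from uniqueness for (2.7).

Suppose that $b$, $G$ and $K^{-1}$ have nonnegative entries. In the variable $1-x$, the vector $(z,-\theta,p,-R,-\phi,q)$ solves a linear system with nonnegative coefficients. If its entries are nonnegative at $x=1$, they can only increase toward $x=0$, where $z,\theta,\phi$ vanish. Hence no mode has all entries of $(z,-\theta,-\phi)(1)$ nonnegative.

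In case (b), arrange $b\ge0$ by changing the sign of $\phi$. If $z(1)=\theta(1)=0$, then $z$ or $-z$ has the excluded signs.

In case (c), change the basis of $\mathbb R^m$ so that $G=I$, $K$ is diagonal and $b$ has nonnegative entries. The component of $\phi$ in the $K$-invariant space $\mathcal R^\perp$ solves a homogeneous coercive problem, so it vanishes. If $z(1)=0$ and $\phi(1)=0$, then again $z$ or $-z$ has the excluded signs.

In case (d), let

$$
I(x)=\lambda\rho z^2-2R\theta+p^2/a+q\cdot K^{-1}q-\phi\cdot G\phi.
$$

By (2.7), $I'=\lambda\rho'z^2$ and $-\int R\theta=\lambda M(z)=W(z)$. Since $\int\phi\cdot G\phi<W(z)$, it follows that $\int I>2\lambda M(z)$. Thus

$$
\lambda\rho(1)z(1)^2\ge I(1)=\int_0^1(xI)'>\lambda\int_0^1(2\rho+x\rho')z^2\ge0.\qquad∎
$$

## 3. Multiple Frequencies by Small Perturbations of the Density

The following theorem is the main result of this section.

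**Theorem 3.1.** *Let $a,K,G$ be constant, and let $0<\alpha<1$ and $\varepsilon>0$. There is a smooth positive density with $\|\rho-1\|_{C^\alpha}<\varepsilon$ for which (1.1) has a frequency of multiplicity $r+1$. Consequently, this beam cannot be observed by $r$ scalar sensors in any time.*

**Remark.** By Theorem 2.3(c), the multiplicity cannot exceed $r+1$. By Theorem 2.3(d), the statement fails for $\alpha=1$ whenever $r\ge1$. The coupling $b\neq0$ may be arbitrarily weak.

The idea is to trap bending waves near finitely many points. Their interaction through bending is exponentially small, so they interact essentially through the cores. Their positions and tunings are then chosen to make the interaction matrix degenerate.

### 3.1. The interaction through the cores

Assume $r\ge1$, since otherwise there is nothing to prove. Divide $W$ by $a$, change basis and restrict $\phi$ to $\mathcal R$. We may then assume that $a=1$, $G=I$, $m=r$, and that $b$ is cyclic for $P:=K^{-1}$. Orthonormalize $Pb,P^2b,\dots$. In this basis $Pb$ is a multiple of $e_1$, and $P$ is tridiagonal with $P_{k,k+1}\ne0$.

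Let $\mathcal G$ be the Green matrix of $-y''+Py$ with $y'(0)=y(1)=0$. Define

$$
\Gamma=|Pb|^2\,\mathcal G_{11},\qquad \mathcal L=\partial_x^4-\beta\partial_x^2-\beta_1,\qquad\beta=|b|^2,\quad\beta_1=b\cdot Pb.
$$

For $\zeta\in C_c^\infty(0,1)$, let $y$ solve $-y''+Py=\zeta Pb$ with these boundary conditions. Then $y''(1)=0$, so the shear of $\zeta$ is $b\zeta'-y'$. By (2.1) and integration by parts,

$$
W(\zeta,z)=\int z\,\mathcal L\zeta+\int\zeta\,\mathcal Nz,\qquad
\mathcal Nz(x)=\int_0^1\Gamma(x,\xi)z(\xi)\,d\xi+\gamma_0(x)z(1),\tag{3.1}
$$

for all $z\in\mathrm V$. The smooth function $\gamma_0$ represents the boundary term $-b\cdot y'(1)z(1)$. The integral operator with kernel $\Gamma$ is bounded from $(H^1)'$ to $H^1$, and $\|\mathcal Nz\|_{H^1}\le C\|z\|_\infty$.

Consider now $y''=Py$, and write $p=y'$. A *kick* of strength $t$ at $x$ is the transmission condition $p_1(x+)=p_1(x-)-ty_1(x)$, with all other components continuous. The transfer matrices of $(y,p)$ belong to the symplectic group $\mathrm{Sp}=\mathrm{Sp}(2r,\mathbb R)$.

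**Lemma 3.2.** *On any interval, every element of $\mathrm{Sp}$ is the transfer matrix for finitely many kicks of nonzero strength at distinct interior points $x_i$. These can be chosen so that the squares $y_1(x_i)^2$ span all quadratic forms on the solution space.*

*Proof.* We first show that transfer matrices are dense. Let $\mathcal T\subset\mathrm{Sp}\times[0,\infty)$ be the closure of the semigroup of pairs (transfer matrix, length). Write $e^{tF}$ for the flow of a quadratic Hamiltonian $F(y,p)$, and set

$$
\mathfrak w=\{(F,c):(e^{tF},ct)\in\mathcal T\ \text{for all }t\ge0\},\qquad\mathfrak g=\{F:(\pm F,0)\in\mathfrak w\}.
$$

By the Lie product formula, $\mathfrak w$ is a closed convex cone. It is invariant under the changes of variables generated by $\mathfrak g$, and $\mathfrak g$ is a Lie algebra for the Poisson bracket.

Let $H_k$ be $\frac12(|p|^2-y\cdot Py)$ with all variables of index less than $k$ set to zero. Assume that $y_k^2\in\mathfrak g$ and $(H_k,1)\in\mathfrak w$, which is true for $k=1$.

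Substitute $p_k+sy_k$ for $p_k$ in $H_k$, remove the multiple of $y_k^2$, divide by $|s|$, and let $s\to\pm\infty$. This gives $y_kp_k\in\mathfrak g$. Next, substitute $(y_k/s,sp_k)$ for $(y_k,p_k)$, divide by $s^2$, and let $s\to\infty$. This gives $(p_k^2,0)\in\mathfrak w$. The flow of $p_k^2+y_k^2$ is periodic, so this Hamiltonian lies in $\mathfrak g$. Hence $\mathfrak g$ contains all quadratic forms in $(y_k,p_k)$.

If $k<r$, it follows that $(H_{k+1}-P_{k,k+1}y_ky_{k+1},1)\in\mathfrak w$. Substituting $sy_k$ for $y_k$ and letting $s\to\pm\infty$ gives $y_ky_{k+1}\in\mathfrak g$. Then $(H_{k+1},1)\in\mathfrak w$, and brackets give $p_ky_{k+1}\in\mathfrak g$ and $y_{k+1}^2\in\mathfrak g$. This closes the induction.

Further brackets give all quadratic forms, so $\mathrm{Sp}\times\{0\}\subset\mathcal T$. Appending a piece without kicks shows that the transfer matrices of any prescribed length are dense.

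The spanning property is arranged on the first half of the interval, one dimension at a time. Identify solutions with their initial data. If the squares obtained so far span a proper subspace, choose a linear functional whose square lies outside it. The group $\mathrm{Sp}$ is transitive on nonzero vectors. Hence further kicks in a short interval make $y_1(x_*)$ arbitrarily close to this functional at a new point $x_*$, where a kick of strength one is placed.

Let $T_0(t)$ be the resulting transfer matrix of the first half, as a function of the strengths. The matrix $T_0^{-1}\partial_{t_i}T_0$ is the generator with Hamiltonian $\frac12y_1(x_i)^2$, so $T_0$ is a submersion. Small changes of the strengths keep them nonzero, preserve the spanning property, and cover an open set $O\subset\mathrm{Sp}$. Given a target $T$, choose by density a transfer matrix $T_1$ of the second half with $T_1^{-1}T\in O$. ∎

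**Lemma 3.3.** *There are distinct points $x_1,\dots,x_n\in(0,1)$ and $d^0\in\mathbb R^n$ with the following property. For*

$$
\Sigma(d)=\big(\Gamma(x_i,x_j)\big)_{i,j}-\operatorname{diag}(d),
$$

*the kernel $\mathcal K$ of $\Sigma(d^0)$ has dimension $r+1$, and the squares of the $n$ coordinates span all quadratic forms on $\mathcal K$.*

*Proof.* The factor $|Pb|^2$ can be absorbed in $d$. For $f\in\mathbb R^n$, put $y=\sum f_i\mathcal G(\cdot,x_i)e_1$, so that $p_1$ jumps by $-f_i$ at $x_i$. Then $f\in\mathcal K$ exactly when $y_1(x_i)=d_i^0f_i$ for all $i$. If $d_i^0\ne0$, this is a kick of strength $1/d_i^0$.

Let $\Lambda$ be the Lagrangian subspace $\{y_1=0,\ p_2=\dots=p_r=0\}$. By Lemma 3.2, choose kicks in $(0,\frac12)$ that carry $\{p=0\}$ onto $\Lambda$, and kicks in $(\frac12,1)$ that carry $\Lambda$ onto $\{y=0\}$. Add the point $\frac12$, with the corresponding entry of $d^0$ equal to zero.

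Then $\mathcal K$ is freely parametrized by $p^\pm=p_1(\frac12\pm)$ and $\hat y=(y_2,\dots,y_r)(\frac12)$. The squares $f_i^2$ from the left half span the forms in $(p^-,\hat y)$. Those from the right half span the forms in $(p^+,\hat y)$. The midpoint contributes $(p^--p^+)^2$, which supplies the remaining product $p^-p^+$. ∎

### 3.2. A trapped bending wave

Fix $0<\nu<(1-\alpha)/3$. For a large parameter $\Omega$, put

$$
\ell=\Omega^{-2\nu},\qquad\eta=\Omega^{3\nu-1},\qquad\lambda=\Omega^4+\beta\Omega^2-\beta_1 .
$$

Then $\mathcal L\cos\Omega x=\lambda\cos\Omega x$, $\eta\Omega^\alpha\to0$, and $\eta\ell\Omega=\Omega^\nu\to\infty$. All constants below are independent of $\Omega$.

Choose a smooth $2\pi$-periodic function $h_1\ge0$, $h_1\not\equiv0$, supported in $\{\cos s>\frac12\}$. Choose a smooth function $h_2$ with bounded derivatives, locally constant on $\{|\cos s|\le\frac12\}$, such that $h_2(s)-|s|$ is bounded. On $\mathbb R$ define

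$$
w(x)=A(x)\cos\Omega x,\qquad A(x)=\big(1+\eta h_1(\Omega x)\big)\exp\Big(-\frac{h_2(\Omega x)}{\Omega\ell}\Big)\asymp e^{-|x|/\ell}.
$$

Finally, set $\epsilon=2c_0\eta\ell$, where $c_0>0$ is the mean value of $h_1(s)\cos s$.

**Lemma 3.4.** *As $\Omega\to\infty$, the following hold.*

*(i) $\mathcal Lw=\lambda(1+\sigma)w$ for a smooth $\sigma$ with $|\sigma|\le C\eta$ and $|\sigma'|\le C\eta\Omega$.*

*(ii) If $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$, then $\epsilon^{-1}\chi w\to\delta_0$ in $H^{-1}(\mathbb R)$.*

*(iii) With $\mathcal P=\mathcal L-\lambda(1+\sigma)$, every compactly supported real $z\in H^4(\mathbb R)$ satisfies*

$$
\inf_{c\in\mathbb R}\|z-cw\|\le C\Omega^{-3-\nu}\|\mathcal Pz\|.
$$

*Proof.* (i) For $j\ge1$, we have $|A^{(j)}|\le C_j\eta\Omega^jA$, and $A^{(j)}=0$ where $|\cos\Omega x|\le\frac12$. Every term of $(\mathcal L-\lambda)w$ contains such a derivative. Division by $\lambda w$ gives the claim.

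(ii) The function $(1+\eta h_1(\Omega x))\cos\Omega x-c_0\eta$ has a primitive of size $O(1/\Omega)$. The exponential factor in $A$ has bounded total variation and equals $(1+o(1))e^{-|x|/\ell}$. Since $1/\Omega=o(\epsilon)$, the primitives of $\epsilon^{-1}\chi w$ are uniformly bounded and converge to the Heaviside function away from $0$. The supports lie in a fixed interval, so integration by parts gives the claim.

(iii) We first factor $\mathcal P$. In the variable $s=\Omega x$, the equation $\mathcal Pe=0$ is an $O(\eta)$ perturbation of $e_{ssss}=e$. The ratios $e^{(j)}/(\Omega^je)$, $j=1,2,3$, solve a Riccati system. Without the perturbation, $(1,1,1)$ is an exponentially stable equilibrium of this system, with exponents $-2$ and $-1\pm i$. A solution starting there stays within $O(\eta)$ of it. Letting the starting point tend to $-\infty$ gives a positive solution $e$ on $\mathbb R$ whose three ratios are $1+O(\eta)$. Thus

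$$
\kappa:=e'/e=\Omega(1+O(\eta)),\qquad q:=\kappa^2+3\kappa'-\beta=\Omega^2(1+O(\eta)),
$$

and

$$
\mathcal P=(\partial_x+\kappa)(\partial_x^2+q)(\partial_x-\kappa).
$$

Indeed, the terms of orders one to four agree by expansion, and both sides annihilate $e$.

Put $U=z'-\kappa z$, $F=U''+qU$ and $\Phi=w'-\kappa w$. Multiplying $F'+\kappa F=\mathcal Pz$ by $F$ gives

$$
\|F\|\le C\Omega^{-1}\|\mathcal Pz\|.\tag{3.2}
$$

The function $\Phi''+q\Phi$ is bounded on $\mathbb R$ and is annihilated by $\partial_x+\kappa$, so it is zero. Moreover,

$$
\Phi=-\Omega A\,(\sin\Omega x+\cos\Omega x+O(\eta)),\qquad\Phi'=\Omega^2A\,(\sin\Omega x-\cos\Omega x+O(\eta)).
$$

Hence $\Psi:=\Phi-i\Phi'/\Omega$ satisfies $|\Psi|\asymp\Omega e^{-|x|/\ell}$.

Write $U-iU'/\Omega=(c_1+ic_2)\Psi$ with real functions $c_1,c_2$. Then $\Omega c_2|\Psi|^2=U\Phi'-U'\Phi$, which has compact support and derivative $-F\Phi$. Integrate from $+\infty$ if $x>0$, and from $-\infty$ if $x<0$. This gives

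$$
|c_2\Psi|(x)\le\frac C\Omega\int e^{-|x-\xi|/\ell}|F(\xi)|\,d\xi,\qquad\text{so}\qquad\|c_2\Psi\|\le\frac{C\ell}\Omega\|F\|.
$$

The equations for $U$ and $\Phi$ also give

$$
|(c_1'+ic_2')\Psi|\le\frac{|q-\Omega^2|}\Omega|c_2\Psi|+\frac{|F|}\Omega,\qquad\text{so}\qquad\|c_1'\Psi\|\le C\eta\ell\|F\|.
$$

Integrating $c_1'$ outward from $0$, with the same exponential kernel, yields $\|(c_1-c)\Psi\|\le C\eta\ell^2\|F\|$ for $c=c_1(0)$. Therefore $\|U-c\Phi\|\le C\eta\ell^2\|F\|$. Since $(\partial_x-\kappa)(z-cw)=U-c\Phi$, we have $\|z-cw\|\le C\Omega^{-1}\|U-c\Phi\|$. Now use (3.2) and $\eta\ell^2=\Omega^{-1-\nu}$. ∎

### 3.3. Proof of Theorem 3.1

The following consequence of Brouwer's theorem is used here and in Section 4.

**(P)** *Let $F$ be a $C^1$ map between finite-dimensional spaces, with $F(t^0)=0$ and $F'(t^0)$ onto. Given a neighborhood of $t^0$, every continuous map that is uniformly close enough to $F$ on it has a zero in it.*

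**Step 1: the density.** Take the points $x_i$ of Lemma 3.3. Choose $\chi_i\in C_c^\infty(0,1)$ with disjoint supports, $0\le\chi_i\le1$, and $\chi_i=1$ near $x_i$. Put $\chi_0=1-\sum\chi_i$ and $w_i=\chi_i\,w(\cdot-x_i)$. Using slightly wider cutoffs, choose a smooth $\rho_0$ that equals $1+\sigma(\cdot-x_i)$ on $\operatorname{supp}\chi_i$ and satisfies $\|\rho_0-1\|_{C^\alpha}\le C\eta\Omega^\alpha$.

Let $\rho_s=\rho_0+s\chi_0$ for $0\le s\le1/\Omega$. By the exponential decay of $w$,

$$
\|(\mathcal L-\lambda\rho_s)w_i\|+\|(1-\chi_i)w_i\|=O(\Omega^{-k})\quad\text{for every }k.\tag{3.3}
$$

Let $\mathrm V_0=\{z\in\mathrm V:\int zw_i=0\text{ for all }i\}$. We also record the interpolation inequality

$$
\|z\|_\infty^2\le C\big(\Omega\|z\|^2+\Omega^{-3}\|z''\|^2\big),\qquad z\in\mathrm V.\tag{3.4}
$$

**Step 2: removal of other resonances.** Let $\mu_k(s)$ be the ordered eigenvalues of $W$ relative to $\int\rho_sz^2$ on $\mathrm V_0$. We claim that, for some $s\in[0,1/\Omega]$,

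$$
|\mu_k(s)-\lambda|>\Omega^{3/2}\quad\text{for all }k.\tag{3.5}
$$

Let $z\in\mathrm V_0$ be an eigenfunction with $\|z\|=1$ whose eigenvalue satisfies $|\mu-\lambda|\le\Omega^{3/2}$. Then $\|z''\|\le C\Omega^2$ and $\|z\|_\infty\le C\Omega^{1/2}$. By (3.1), there are Lagrange multipliers $c_i$ with

$$
\mathcal Lz+\mathcal Nz-\mu\rho_sz=\sum c_iw_i .
$$

Testing with $w_i$ and using (3.3) gives $\|c_iw_i\|\le C\Omega^{3/2}$. Hence $\|(\mathcal L-\lambda\rho_0)z\|\le C\Omega^3$, and interpolation gives $\|z^{(j)}\|\le C\Omega^j$ for $j\le4$. It follows that

$$
\|(\mathcal L-\lambda\rho_0)(\chi_iz)\|\le C\Omega^3.
$$

The function $\chi_iz$ is orthogonal to $w(\cdot-x_i)$ because $z\in\mathrm V_0$. Lemma 3.4(iii) therefore gives $\|\chi_iz\|\le C\Omega^{-\nu}$, so $\int\chi_0z^2=1-o(1)$.

Each $\mu_k$ is Lipschitz and nonincreasing. For almost every $s$, its derivative is $-\mu_k\int\chi_0z^2/\int\rho_sz^2$ for a corresponding eigenfunction $z$. Thus $\mu_k'\le-\lambda/2$ almost everywhere on the set where $|\mu_k-\lambda|\le\Omega^{3/2}$, and this set has measure at most $C\Omega^{-5/2}$. By the min–max principle, $\mu_k\ge ck^4$, so at most $C\Omega$ indices contribute. Hence (3.5) fails on a set of measure at most $C\Omega^{-3/2}<1/\Omega$. Fix $s$ outside this set.

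**Step 3: tuning.** For $d$ in a fixed bounded neighborhood of $d^0$, define

$$
\rho=\rho_s+\sum t_i\chi_i,\qquad t_i=\frac{\epsilon^2d_i}{\lambda\int\chi_iw_i^2},\qquad Q_d=W-\lambda M,
$$

where $M$ is formed with this $\rho$. Since $\int\chi_iw_i^2\asymp\ell$, we have $\lambda t_i=o(1)$. Thus $\|\rho-1\|_{C^\alpha}\to0$, and (3.5) persists with $\frac12\Omega^{3/2}$ on the right.

By (3.1), (3.3) and Lemma 3.4(ii), uniformly in $d$,

$$
Q_d(w_i,w_j)=\epsilon^2\big(\Sigma(d)_{ij}+o(1)\big),\qquad|Q_d(w_i,z)|\le C\epsilon\|z\|_\infty\quad(z\in\mathrm V_0).
$$

Equip $\mathrm V_0$ with the norm $(W+\lambda M)^{1/2}$. By (3.4), the functionals $Q_d(w_i,\cdot)$ have norm at most $C\epsilon\Omega^{-3/2}$. The eigenvalues of $Q_d|_{\mathrm V_0}$ are $(\mu_k-\lambda)/(\mu_k+\lambda)$, so its inverse has norm at most $C\Omega^{5/2}$. Eliminating $\mathrm V_0$ therefore changes the matrix $Q_d(w_i,w_j)$ by $O(\epsilon^2\Omega^{-1/2})$.

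The resulting Schur complement is $\epsilon^2\Sigma_\Omega(d)$, where $\Sigma_\Omega$ is continuous and tends to $\Sigma$ uniformly. Its kernel is isomorphic to the eigenspace of (1.1) for $\omega^2=\lambda$.

For symmetric matrices near $\Sigma(d^0)$, let $\Xi$ denote the Schur complement on $\mathcal K$ obtained by eliminating $\mathcal K^\perp$. The map $\Xi\circ\Sigma$ vanishes at $d^0$. Its derivative there sends $\hat d$ to the form $-\sum\hat d_if_i^2$ on $\mathcal K$, and is onto by Lemma 3.3. By (P), the map $\Xi\circ\Sigma_\Omega$ has a zero $d$ for all large $\Omega$. For this $d$, the kernel of $\Sigma_\Omega(d)$ has dimension $r+1$. Lemma 2.1 completes the proof. ∎

## 4. Maximal Multiplicity of the Fundamental Frequency for Graded Layers

For $m=1$, Theorems 2.3(b) and 3.1 show that the worst-case number of sensors is two. For $m\ge2$, variable stiffnesses destroy the sign structure used in Section 2. The functions $\rho,a,k_i,g_i$ are regarded as independent coefficients.

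**Theorem 4.1.** *Let $m\ge2$ and $b_1,\dots,b_m>0$. There are smooth positive functions $\rho,a,k_0,\dots,k_m,g_1,\dots,g_m$ for which the layered beam (1.1)–(1.2) satisfies*

$$
\omega_1=\omega_2=\dots=\omega_{m+2}.
$$

*Consequently, any $m+1$ scalar sensors miss a vibration of this beam at its fundamental frequency.*

Let $u=(u_0,\dots,u_m)$, with $u(0)=0$, be the axial displacements of the stiff layers. By (1.2), $W(z)=\min_u\mathcal W(z,u)$, where

$$
\mathcal W(z,u)=\int_0^1a|z''|^2+\sum_{i=0}^mk_i|u_i'|^2+\sum_{i=1}^mg_i\,(u_i-u_{i-1}+b_iz')^2 .
$$

The beam will approximate a linkage with $m+2$ degrees of freedom, whose coordinates are called $A_1,A_2,A_3,U_2,\dots,U_m$. Divide $[0,1]$ into five consecutive stages, on which $u$ is constant, $u_0=0$, and:

| Stage | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $u_1$ | $0$ | $A_1$ | $A_1$ | $A_2$ | $A_3$ |
| $u_i$, $1<i<m$ | $0$ | $U_i$ | $U_i$ | $U_i$ | $U_i$ |
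| $u_m$ | $0$ | $0$ | $U_m$ | $U_m$ | $U_m$ |

Subdivide the stages into finitely many intervals, each with a label $i\in\{1,\dots,m\}$. On an interval with label $i$, the $i$-th core is locked:

$$
z'=(u_{i-1}-u_i)/b_i,\qquad z\text{ continuous},\quad z(0)=0.\tag{4.1}
$$

Let $c_1,\dots,c_{m+2}$ be the jumps of the $u_i$ shown in the table; they form another coordinate system. Let $J_j$ be the jump of $z'$ at the $j$-th interior node $x_j$. The quantities $c_k$, $J_j$ and $z(x)$ are linear functionals on $\mathbb R^{m+2}$.

**Lemma 4.2.** *The intervals and labels can be chosen so that the forms $c_k^2$, $J_j^2$ and $-z(x)^2$, $0<x<1$, generate all quadratic forms on $\mathbb R^{m+2}$ as a convex cone.*

*Proof.* The total length may be arbitrary, since rescaling it multiplies $z$ by a constant. Regard $x\mapsto z(x)$ as a polygonal path in the space of linear functionals. Its *projection* is obtained by discarding the $U_m$ component.

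In each of the stages 1–4, the projections of the $m$ velocities (4.1) positively span $\operatorname{span}(u_1,U_2,\dots,U_{m-1})$. Hence the projected path can be steered freely in these directions, and every nontrivial closed loop uses all labels. From stage 2 on, the coefficient of $U_m$ decreases strictly on label $m$ and is constant on the other labels.

Put $e_1=A_1$, $e_i=U_i$ for $1<i<m$, and $Z=\operatorname{span}(U_2,\dots,U_m)$. Choose the path as follows.

- In stage 1, it visits all $e_i$ and all $e_i\pm e_j$, $i\ne j$.
- Stage 2 begins with label $m$. The projection then visits all $\pm e_i$ and ends at $A_1$.
- In each of the stages 3 and 4, the path crosses $A_1+Z$ inside intervals with label 1, at points whose projections are $A_1,\ A_1+U_2,\dots,A_1+U_{m-1}$, and again $A_1$. The first and last of these points have different $U_m$ components. Therefore the crossing points span $Z_1:=\mathbb RA_1+Z$.
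- Stage 3 ends on $A_1+Z$ with label 1, and stage 4 begins with label 2.

By separation, it suffices to show that a symmetric bilinear form $X$ on the linear functionals is zero if

$$
X(c_k,c_k)\ge0,\qquad X(J_j,J_j)\ge0,\qquad X(z(x),z(x))\le0\qquad\text{for all }k,j,x.
$$

*Stage 1.* Each $e_i$ is both a jump $c_k$ and a point of the path, so $X(e_i,e_i)=0$. The points $e_i\pm e_j$ then give $X(e_i,e_j)=0$.

*Stage 2.* The path contains points $\pm e_i-t_\pm U_m$ with $t_\pm>0$, and $U_m$ is a jump. Thus

$$
\pm2X(e_i,U_m)\ge t_\pm X(U_m,U_m)\ge0.
$$

Hence $X$ vanishes on $Z_1$.

*Stages 3 and 4.* Here $z=y+sA$, where $y\in A_1+Z$, and $A=A_2$ or $A=A_3$, respectively. Therefore

$$
2sX(y,A)+s^2X(A,A)\le0 .
$$

At each crossing $s$ changes sign, so $X(y,A)=0$ there. It follows that $X(A,Z_1)=0$, and then $X(A,A)\le0$. The jump $A_2-A_1$ now gives $X(A_2,A_2)=0$.

*The node between stages 3 and 4.* At this node $u_1$ jumps by $A_3-A_2$, and $z'$ jumps by $(A_3-U_2)/b_2+A_2/b_1$. Consequently,

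$$
X(A_3,A_3)-2X(A_2,A_3)\ge0,\qquad b_1X(A_3,A_3)+2b_2X(A_2,A_3)\ge0.
$$

Together with $X(A_3,A_3)\le0$, these force both remaining entries to vanish. ∎

*Proof of Theorem 4.1.* Write $z_c$ for the displacement (4.1) with coordinates $c$. Finitely many points $\xi_l\in(0,1)$ suffice in Lemma 4.2. For $t=(\sigma,\tau,\mu)$, put

$$
Q_t(c)=\sum_k\sigma_kc_k^2+\sum_j\tau_jJ_j(c)^2-\sum_l\mu_l\,z_c(\xi_l)^2 .
$$

The linear map $t\mapsto Q_t$ is onto the quadratic forms. It vanishes at some $t^0$ with strictly positive entries, because minus the sum of the generators lies in their cone.

Let $\eta_\delta\ge0$ be a smooth mollifier supported in $(-\delta,\delta)$. Let $\chi_i\ge0$ be smooth, compactly supported in the union of the open intervals with label $i$, and nontrivial on each of them. Let $x_{j(k)}$ be the location of the jump $c_k$. For $t$ in a small compact neighborhood of $t^0$, define

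$$
\frac1a=\delta+\sum_j\frac{\eta_\delta(x-x_j)}{\tau_j},\qquad
\frac1{k_i}=\delta+\sum_{c_k\text{ jump of }u_i}\frac{\eta_\delta(x-x_{j(k)})}{\sigma_k},
$$

$$
g_i=\delta+\frac{\chi_i}\delta,\qquad\rho=\delta+\sum_l\mu_l\,\eta_\delta(x-\xi_l).
$$

For a finite-energy pair $(z,u)$, let $c_k^\delta(z,u)$ be the increment of the relevant $u_i$ over $(x_{j(k)}-\delta,x_{j(k)}+\delta)$. The following two facts hold as $\delta\to0$ and $t_\delta\to t$.

*Lower bound.* If $\mathcal W(z_\delta,u_\delta)$ is bounded, then along a subsequence $c^\delta\to c$, $z_\delta\to z_c$ uniformly, and

$$
\liminf\mathcal W(z_\delta,u_\delta)\ge\sum\sigma_kc_k^2+\sum\tau_jJ_j(c)^2,\qquad M(z_\delta)\to\sum\mu_lz_c(\xi_l)^2.\tag{4.2}
$$

To see this, apply $(\int_I|u_i'|)^2\le\int_Ik_i^{-1}\int_Ik_i|u_i'|^2$, and the same inequality for $z'$ and $a$. The functions $u_i$ and $z'$ are then bounded, and their variation outside the supports of the corresponding mollifiers is $O(\sqrt\delta)$. They converge to step functions with jumps only at the permitted nodes. The bound $\int\chi_i(u_i-u_{i-1}+b_iz')^2\le C\delta$ gives (4.1) in the limit. The same Cauchy–Schwarz inequality on the $\delta$-neighborhoods of the nodes gives (4.2).

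*Upper bound.* Given $c$, mollify the step functions $u$ and $z_c'$ with $\eta_\delta$. For small $\delta$, the resulting pair has $c^\delta=c$, and its $i$-th shear vanishes on $\operatorname{supp}\chi_i$. Hence

$$
\mathcal W\le\sum\sigma_kc_k^2+\sum\tau_jJ_j(c)^2+o(1).
$$

The lower bound with $c=0$ shows, by contradiction, that $M\le\frac12\mathcal W$ on $\{c^\delta=0\}$ for small $\delta$, uniformly in $t$. Therefore

$$
Q_t^\delta(c)=\min\{\mathcal W(z,u)-M(z):\ c^\delta(z,u)=c\}
$$

is a well-defined quadratic form, continuous in $t$. Comparison with the mollified pair shows that the minimizers have bounded energy. The two bounds then give $Q_t^\delta\to Q_t$, uniformly in $t$.

By (P), for small $\delta$ there is $t$ with $Q^\delta_t=0$. For these coefficients, $\mathcal W\ge M$, with equality on a space of dimension $m+2$. On this space $z=0$ implies $\mathcal W=0$, and so $u=0$. Thus $W\ge M$ on $\mathrm V$, with equality on a subspace of dimension $m+2$. This means that $\omega_1=\dots=\omega_{m+2}=1$. ∎

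## 5. Uniform Observability of the Order-reduced Model as $h\to0$

Let $h=1/(N+1)$ and $x_j=jh$. Use the average and difference operators

$$
z_{j+\frac12}=\frac{z_{j+1}+z_j}2,\qquad\delta_xz_{j+\frac12}=\frac{z_{j+1}-z_j}h,\qquad\delta_x^2z_j=\frac{z_{j+1}-2z_j+z_{j-1}}{h^2}.
$$

The unknowns are $z_1,\dots,z_{N+1}$, with $z_j=0$ for $j\le0$ and $z_{N+2}=2z_{N+1}-z_N$. Subscripts on coefficients denote evaluation at nodes or midpoints. Define

$$
M_h(z)=h\sum_{j=0}^N\rho_{j+\frac12}z_{j+\frac12}^2,\qquad W_h(z)=h\sum_{j=0}^Na_j(\delta_x^2z_j)^2+S_h(z),
$$

$$
S_h(z)=\min_{v,\ v_0=0}\ h\sum_{j=0}^N\big(K\delta_xv\cdot\delta_xv+G\phi\cdot\phi\big)_{j+\frac12},\qquad\phi_{j+\frac12}=v_{j+\frac12}+b\,\delta_xz_{j+\frac12}.
$$

The reduced model is

$$
M_h(\ddot z,\zeta)+W_h(z,\zeta)=0\quad\text{for all }\zeta\in\mathbb R^{N+1}.\tag{5.1}
$$

It conserves $E_h=\frac12(M_h(\dot z)+W_h(z))$. For $\rho=a=1$, its inertia and bending terms are those of [17], including the terms in the dynamic boundary equation. The shear term differs from the one used there: it comes from the midpoint rule, and so is symmetric by construction.

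Let $\mathcal C_h$ be $\mathcal C$ with $z'(1)$ and $\phi(1)$ replaced by $\delta_xz_{N+\frac12}$ and $\phi_{N+\frac12}$.

**Theorem 5.1.** *Assume (2.5), as holds in each of the cases (a)–(d) of Theorem 2.3. For every $T>0$ there are $c,h_0>0$ such that, for $h<h_0$, all solutions of (5.1) satisfy*

$$
\int_0^T\big(|\dot z_{N+1}|^2+|\mathcal C_hz|^2\big)\,dt\ge cE_h(0).
$$

*Proof.* Write

$$
u_j=z_{j+\frac12},\qquad\kappa_j=\delta_x^2z_j,\qquad\Theta=\max_j|\delta_xz_{j+\frac12}|,\qquad\|u\|_h^2=h\sum_{j=0}^Nu_j^2 .
$$

Slopes at distance at most $\ell$ differ by at most $\sqrt\ell\,\|\kappa\|_h$, and $\Theta\le\|\kappa\|_h$. If $\Theta>2\sqrt\ell\,\|\kappa\|_h$, then $u$ is monotone with slope at least $\Theta/2$ in modulus on an interval of length comparable to $\ell$. Therefore

$$
\Theta\le2\sqrt\ell\,\|\kappa\|_h+C\ell^{-3/2}\|u\|_h,\qquad4h\le\ell\le\tfrac14.\tag{5.2}
$$

**Step 1: the discrete multiplier.** Suppose that $W_h(z,\cdot)-\omega^2M_h(z,\cdot)=M_h(f,\cdot)$. With $\psi$ from (2.3), take $\zeta_j=\psi_jd_j$, where $d_j=(z_{j+1}-z_{j-1})/(2h)$. This is a weighted version of the first multiplier of [17]. Since $hd_j=u_j-u_{j-1}$,

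$$
-2M_h(z,\zeta)=\sum_{j=0}^N\rho_{j+\frac12}(\psi_{j+1}-\psi_j)u_j^2+\sum_{j=1}^N\psi_j\big(\rho_{j+\frac12}-\rho_{j-\frac12}\big)u_ju_{j-1}-\rho_{N+\frac12}\psi(1)\,u_Nu_{N+1}.
$$

Here $u_Nu_{N+1}=u_N(2z_{N+1}-u_N)\le z_{N+1}^2$. By (2.3), for small $h$ the right side is at least $c\|u\|_h^2-Cz_{N+1}^2$.

Next, $d_{j+1}-d_j=\frac h2(\kappa_j+\kappa_{j+1})$ and $\kappa_{-1}=\kappa_{N+1}=0$. Hence

$$
2h\sum_{j=0}^Na_j\kappa_j\,\delta_x^2\zeta_j=\sum_{j=0}^Na_j(\psi_{j+1}-\psi_{j-1})\kappa_j^2+\sum_{j=0}^{N-1}(a_j\psi_{j+1}-a_{j+1}\psi_j)\kappa_j\kappa_{j+1}+O(\Theta\|\kappa\|_h).
$$

The coefficients in the two sums are $2ha\psi'+O(h^2)$ and $h(a\psi'-a'\psi)+O(h^2)$. By (2.3), the sums together are at least $c\|\kappa\|_h^2$.

Finally, $|S_h(z,\zeta)|\le C\Theta\|\kappa\|_h$ and $M_h(\zeta)\le C\Theta^2$. Thus $D^2:=\omega^2\|u\|_h^2+\|\kappa\|_h^2$ satisfies

$$
D^2\le C\omega^2z_{N+1}^2+C\Theta\big(D+M_h(f)^{1/2}\big).
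$$

By (5.2), $\Theta/D$ is arbitrarily small when $\omega$ is large and $h$ is small. This gives the discrete form of (2.4). As in Lemma 2.2, the discrete modes therefore satisfy (2.2), with $c$ and $\omega_*$ independent of all sufficiently small $h$.

**Step 2: high frequencies.** Ingham's inequality [11] states that $\int_0^T|\sum c_ke^{i\nu_kt}|^2dt\ge cT\sum|c_k|^2$, with an absolute constant $c$, if the real numbers $\nu_k$ are separated by $4\pi/T$. Take $g=4\pi/T$ and $\omega_*\ge g$, and split a solution at $\omega_*$ as $z=z^{\rm lo}+z^{\rm hi}$. Then

$$
E_h(z^{\rm hi})\le C\int_0^T|\dot z^{\rm hi}_{N+1}|^2dt.
$$

The frequencies of $z^{\rm lo}$ are bounded, so $|\dot z^{\rm lo}_{N+1}|^2\le CW_h(\dot z^{\rm lo})\le CE_h(z^{\rm lo})$. Mode by mode, we also have $E_h(z^{\rm lo})\le C\int_0^TM_h(z)\,dt$. Consequently,

$$
E_h(0)\le C\int_0^T\big(|\dot z_{N+1}|^2+M_h(z)\big)\,dt.\tag{5.3}
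$$

**Step 3: compactness.** Suppose that the theorem fails. Then there are solutions with $h\to0$, $E_h=1$, and outputs tending to zero in $L^2(0,T)$.

Their slopes satisfy a uniform discrete Hölder bound in $x$. Inequality (5.2), applied to $z(t)-z(t')$, gives equicontinuity in $t$ as $h\to0$. Along a subsequence, the displacements and slopes therefore converge uniformly to $z$ and $z'$, where $z\in L^\infty(0,T;\mathrm V)$. Moreover, $\kappa$ and $\dot u$ converge weakly in $L^2$ to $z''$ and $\dot z$. The discrete minimizers $v$ are bounded in $H^1$, and passage to the limit in their equations shows that they converge uniformly in $x$ to the minimizer for $z(t)$.

Testing (5.1) with smooth functions vanishing near $x=0$ shows that $z$ is a finite-energy solution of (1.1). It is nonzero by (5.3). On the other hand, $z(1,t)$ is constant and $\mathcal Cz=0$ on $(0,T)$. Its mollifications in time have data in the domain of the generator and zero output on a shorter interval. They vanish by Theorem 2.3, so $z=0$, which is a contradiction. ∎

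## 6. Conclusions and Future Directions

The worst-case number of sensors for an undamped Mead–Marcus cantilever with smooth coefficients is $r+1$ when only the density varies. When the stiffnesses also vary, it is $2$ for one core and $m+2$ for $m\ge2$ cores. These numbers are also the largest possible multiplicities of a natural frequency. They are attained by tip sensors, in every positive time, both for the PDE model and for its order-reduced approximation on fine meshes. In particular, for every coupled three-layer beam with constant stiffnesses, an arbitrarily small change of the density can defeat every single sensor. Measuring both the tip velocity and the tip slope always restores observability.

These are worst-case statements, and an individual beam may need fewer sensors. The multiple frequency in Theorem 3.1 tends to infinity as the perturbation shrinks, and the construction in Theorem 4.1 uses large material contrasts. It remains open how much contrast is needed to hide a mode in a prescribed frequency band. Another natural direction is to find the corresponding numbers when the cores are viscously damped.
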